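# Stability of Scheduled Gaussian Multi-access Communication beyond the No-Feedback Sum Capacity with Fixed Codebooks and Signal-Dependent Scheduling

Claude

*Autonomous unpublished manuscript*

*Abstract*— Messages arrive in a Poisson process, each at its own transmitter, and are sent over a symbol-synchronous Gaussian channel. All transmitters have received signal-to-noise ratio $P$, and their constant phases are known only to the receiver. Each message is mapped to a fixed codeword. In every slot the receiver names, at no cost, at most $K\ge2$ transmitters, and each sends its next code symbol. Message lengths and decoding complexity are unrestricted. If the schedule ignores the received signal, the stability threshold for the nat arrival rate is the sum capacity $\ln(1+KP)$. We let the schedule depend on the received signal and show that (i) the threshold is strictly larger for every $K$ and $P$, (ii) for all $K$ and $P$ it is within an absolute constant of the threshold with full output feedback, and (iii) for fixed $K$ and $P\to\infty$ it equals $\ln(1+K^2P)-o(1)$. Thus, at high signal-to-noise ratio, scheduling alone gives independent transmitters the throughput of a fully cooperating $K$-antenna array.

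## I. INTRODUCTION

Multi-access communication of randomly arriving messages, each held by its own transmitter, was studied in [1] by combining queueing theory with random coding. Scheduling was added to that model in [2]. In [3], scheduling of at most $K$ messages at a time was combined with joint decoding for a finite set of transmitters. Two conclusions were reached there: (i) policies that ignore the queue state do as well as all stationary policies, and (ii) for long messages and large $K$, the stability region becomes the multi-access capacity region. The two regions are also identified in [4].

In these models the scheduler acts on the queues. But the scheduler in [3] is the receiver, which also knows the signal received so far. In this paper we ask how much that knowledge is worth when the transmitters remain passive. A transmitter's sequence of symbols is fixed when its message arrives, and the receiver decides only *when* each symbol is sent. We use one transmitter per message, as in [1], with equal received powers $P$, unit noise variance and at most $K\ge2$ simultaneous transmissions.

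Our results are the following. Put

$$C_0=\ln(1+KP),\qquad \phi=\min\{K,\,1+C_0\},\qquad \Phi=\ln(1+KP\phi).$$

Let $\lambda_0$ be the stability threshold, in nats per slot, for policies that ignore the received signal. Let $\lambda^*$ be the threshold for all policies. Let $\lambda_{fb}$ be the threshold when the transmitters may also adapt their symbols to all past outputs. We prove that

$$\lambda_0=C_0<\lambda^*\quad\text{for all }K\ge2,\ P>0, \tag{1}$$

$$\Phi-18\le\lambda^*\le\lambda_{fb}\le\Phi+3\quad\text{for all }K\ge2,\ P>0, \tag{2}$$

$$\lim_{P\to\infty}\left[\lambda^*-\ln(1+K^2P)\right]=0\quad\text{for each }K\ge2. \tag{3}$$

So the excess of $\lambda^*$ over the sum capacity is unbounded, and at high signal-to-noise ratio it amounts to a $K$-fold power gain.

The mechanism is that the receiver learns *which* waiting transmitters have equal next symbols, without learning the symbols. It schedules those transmitters together, and their signals add coherently. Learning the equalities wastes little, because they are themselves information about the messages.

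A signal-dependent schedule is a restricted form of feedback, and the closest earlier work concerns feedback. That feedback can enlarge a multi-access capacity region was shown in [5]. The two-user Gaussian region was found in [6], and the symmetric Gaussian sum capacity in [7], [8]. In those schemes the transmitters compute new symbols from the feedback. In [9], dependence between codewords is created by a facilitator that has separate links to and from the encoders. Here no code symbol is ever changed, and the receiver hears the transmitters only through the channel.

We borrow several tools. The outer bound uses dependence balance [10]. The inner bounds use linear codes for computing sums [11], [12]. The proof of (3) uses additive randomized encodings from cryptography [13]–[15].

The results have some limitations. We do not find $\lambda^*$ exactly at finite $P$, and the constants in (2) are not optimized. The bound $K$ applies to simultaneous transmissions only: our receiver decodes many more than $K$ messages jointly, with large delay. Scheduling commands are assumed instantaneous, error-free and free of cost.

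## II. THE INFORMATION-THEORETIC MODEL

This section reduces the coding problem to the design of finite experiments. Information is measured in nats unless bits are stated. The noise variables $Z_t$ are i.i.d. $\mathcal{CN}(0,1)$.

A *$(K,P)$-protocol* consists of

- independent random vectors $U_j\in\mathbb C^{\ell_j}$, $1\le j\le n$, with $\mathbb E\|U_j\|^2\le\ell_jP$, one for each of $n$ transmitters;
- a rule that names at most $K$ transmitters in each slot $t\le T$, as a function of $Y_1,\dots,Y_{t-1}$.

Each named transmitter sends the first unsent entry of its vector, and $Y_t$ is the sum of these entries plus $Z_t$. Whatever the outputs, all entries must have been sent after $T$ slots. The *rate* of the protocol is $I(U;Y)/T$, where $U=(U_1,\dots,U_n)$ and $Y=(Y_1,\dots,Y_T)$. This mutual information is unchanged if we adjoin to $U_j$ the private randomness from which it is built, and we do so freely.

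*Lemma 2.1:* Suppose that a protocol has rate greater than $R>0$, and let $p_e>0$. For all large $M$ there are $n$ codebooks, each with $M$ codewords of a common length $\ell$ and energy at most $\ell P$, with the following property. Some scheduling rule sends one codeword from each codebook in $T'\le(n\ln M)/R$ slots, and joint maximum-likelihood decoding has average error probability at most $p_e$.

*Proof:* Run the protocol $n!$ times with independent inputs, once for each assignment of transmitters to roles. Regard this as one use of a memoryless $n$-user channel, with inputs $\tilde U_j$ and output $\tilde Y$. The scheduling rule is part of this channel.

By independence and symmetry, $I(\tilde U_j;\tilde Y|\tilde U_1,\dots,\tilde U_{j-1})$ is nondecreasing in $j$. Hence, for every set $S$ of transmitters,

$$I(\tilde U_S;\tilde Y|\tilde U_{S^c})\ge\frac{|S|}{n}I(\tilde U;\tilde Y).$$

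The multi-access random coding theorem with input costs [16] therefore achieves every common rate below $I(\tilde U;\tilde Y)/n$. ∎

The next lemma is a simple case of computation coding [12].

*Lemma 2.2:* Let $p\ge11$ be prime and let $\varrho=1-2/\ln p$. Two transmitters holding $u,v\in\mathbb F_p^N$ can convey $u+v$ in $\lceil N/(2\varrho)\rceil$ slots, with error probability tending to zero as $N\to\infty$, uniformly in $u,v$. The real and imaginary parts of their symbols lie in $(-p/2,p/2)$. Other signals with real and imaginary parts in $p\mathbb Z$ do not affect the decoding.

*Proof:* Both transmitters use the same linear code, and send its symbols as integers in $(-p/2,p/2)$, two per slot. The receiver rounds each real coordinate and reduces it modulo $p$. It obtains the codeword of $u+v$ plus i.i.d. noise. The noise entropy is at most that of a rounded $\mathcal N(0,1/2)$ variable, which is less than $2$. Linear codes achieve the capacity of such a channel [17], and this capacity exceeds $\varrho\ln p$. ∎

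We call one use of Lemma 2.2 a *transfer*.

*Lemma 2.3:* Let $A,A'$ take values in a finite set $\mathcal S$. If the laws of $(A,V)$ and $(A',V')$ are within $\delta$ in total variation, then

$$|H(A|V)-H(A'|V')|\le\ln2+\delta\ln|\mathcal S|.$$

*Proof:* Couple the pairs so that the indicator $E$ of disagreement has mean at most $\delta$. Then

$$H(A|V)\le\ln2+\delta\ln|\mathcal S|+\Pr(E=0)H(A'|V',E=0).$$

The last term is at most $H(A'|V')$. Exchange the pairs for the other inequality. ∎

## III. THE QUEUEING MODEL

The numbers of messages arriving in different slots are i.i.d. Poisson with mean $\lambda/\ln M$, so that $\lambda$ is the nat arrival rate. Messages are independent and uniform on $M\ge2$ values. Each has its own transmitter, whose channel gain $e^{\mathrm i\theta}$ is constant in time. The phases $\theta$ are independent and uniform, and only the receiver knows them.

On arrival, a transmitter picks one of finitely many fixed codebooks uniformly at random and looks up its codeword. Codewords have length $\ell$ and energy at most $\ell P$. The receiver knows the arrival times and the codebook choices. Let $\mathcal A$ denote all arrival times, codebook choices and phases, together with any randomness used by the receiver.

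In each slot a *policy* names at most $K$ waiting transmitters, using the receiver's past observations. Each of them sends its next code symbol. The policy is *signal-independent* if its choices are functions of $\mathcal A$. A message departs once its whole codeword has been sent and the receiver has announced an estimate.

The system starts empty. It is *stable* if the expected number of messages present is bounded over time. A rate $\lambda$ is *supportable* if, for every $p_e>0$, some $M$, codebooks and policy give a stable system in which each message has error probability at most $p_e$.

We define $\lambda^*$ as the supremum of the supportable rates, and $\lambda_0$ as the same supremum over signal-independent policies. For $\lambda_{fb}$ we also allow each transmitted symbol to depend on $\mathcal A$ and on all earlier outputs. Each transmitter still sends $\ell$ symbols of total energy at most $\ell P$. Clearly $\lambda_0\le\lambda^*\le\lambda_{fb}$.

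*Theorem 3.1:* The threshold $\lambda^*$ is at least the rate of any $(K,P)$-protocol. Also, $\lambda_0\ge C_0$.

*Proof:* Take $\lambda<R$ with $R$ below the rate of the protocol. Take the code of Lemma 2.1 for error probability $p_e/2$. Divide the circle into $Q$ equal arcs, and classify messages by arc and codebook.

Divide time into cycles of $Q$ frames of $T'$ slots, one frame for each arc. In the frame of an arc, the receiver rotates its observations by the central phase of that arc. From each of the arc's $n$ classes it serves the oldest message that was waiting when the cycle began. If a class has no such message, the receiver draws a dummy message and adds its symbols to the observations itself.

The residual phases change the conditional mean of each output by $O(1/Q)$. The relative entropy between the actual and ideal output laws of a frame is therefore $O(1/Q^2)$. So the error probability is at most $p_e$ for large $Q$.

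At cycle boundaries, the queue of each class follows $q'=(q-1)^++A$, where $A$ is Poisson with mean

$$\frac{T'\lambda}{n\ln M}\le\frac\lambda R<1.$$

The drift of $q^2$ shows that this chain is positive recurrent with finite stationary mean. Started empty, it is stochastically smaller than its stationary version. Hence the system is stable.

For the last assertion, use the one-slot protocol with $K$ independent $\mathcal{CN}(0,P)$ inputs. The resulting policy is signal-independent. ∎

## IV. AN OUTER BOUND FOR ALL SCHEDULING POLICIES

*Theorem 4.1:* We have $\lambda_0=C_0$ and

$$\lambda_{fb}\le\min\{\ln(1+K^2P),\ \Phi+3\}.$$

*Proof:* Fix a stable system with $p_e<1/2$. Let $W_j$ be the $j$th message, let $W=(W_j)$, and put $R_T=I(W;Y^T|\mathcal A)/T$. Since the messages are independent,

$$\sum_jI(W_j;Y^T|\mathcal A)\le TR_T. \tag{4}$$

Among the first $\lfloor T\lambda/\ln M\rfloor$ messages, the expected number that have not departed by time $T$ is $o(T)$. With $h_2$ the binary entropy function, Fano's inequality gives

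$$R:=\limsup_{T\to\infty}R_T\ge\lambda\left(1-p_e-\frac{h_2(p_e)}{\ln2}\right).$$

As $p_e$ is arbitrary, it suffices to bound $R$.

The codewords completed by time $T$ have total energy at most $KPT$. By stability, the unfinished ones have bounded expected energy. So the expected energy per slot is at most $KP+o(1)$.

Under a signal-independent policy, the inputs in a slot are independent given $\mathcal A$. Their variances add, and so $R\le C_0$. With Theorem 3.1 this proves $\lambda_0=C_0$.

For a general policy, condition on a value of $(\mathcal A,Y^{t-1})$. This fixes the scheduled set. Write $Y=Y_t=\sum_jX_j+Z$, with the phases absorbed in the $X_j$. Under the conditional law, define

$$s=\sum_j\mathbb E|X_j|^2,\qquad r=h(Y)-\ln\pi e,\qquad d=\sum_jI(X_j;Y).$$

Average over the conditioning and over $t\le T$. The average of $s$ is at most $KP+o(1)$, and that of $r$ is $R_T$. Under the conditioning, $X_j$ is a function of $W_j$. So the chain rule and (4) show that the average of $d$ is at most $R_T$.

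By the Cauchy–Schwarz inequality, $r\le\ln(1+Ks)$. Hence $R\le\ln(1+K^2P)$.

For the second bound, put $\mu=\mathbb E|Y-\mathbb EY|$ and $g=(Y-\mathbb EY)/|Y-\mathbb EY|$. Since $|g|=1$, Pinsker's inequality gives

$$\mathbb E\big|\mathbb E[g|X_j]-\mathbb Eg\big|^2\le2I(X_j;Y).$$

Therefore

$$\mu=\mathbb E[Z\bar g]+\sum_j\mathbb E[(X_j-\mathbb EX_j)\bar g]\le1+\sum_j\sqrt{2\,\mathbb E|X_j|^2\,I(X_j;Y)}\le1+\sqrt{2sd}.$$

Comparison with the density $\frac{2}{\pi\mu^2}e^{-2|y-\mathbb EY|/\mu}$ gives $h(Y)\le2+\ln(\pi\mu^2/2)$. Thus

$$r\le1-\ln2+2\ln\left(1+\sqrt{2sd}\right).$$

The right side is concave and nondecreasing in $(s,d)$. Averaging, and using $(1+x)^2\le2(1+x^2)$, we get

$$R\le1+\ln(1+2KPR). \tag{5}$$

If $R\ge1$, then (5) gives $R\le1+\ln(2R)+C_0\le R/2+\ln4+C_0$. So in all cases $R\le3(1+C_0)$. Substituting this in (5) gives $R\le3+\ln(1+KP(1+C_0))$. Together with the first bound, this yields $R\le\Phi+3$. ∎

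## V. STABILITY FOR SIGNAL-DEPENDENT SCHEDULING POLICIES

In this section we first meet the outer bound up to a constant. We then show that the sum capacity is exceeded at every power.

The first protocol has two layers. The weak layer tells the receiver the differences between the words held by certain transmitters. The receiver uses these differences to align their bits in the strong layer.

*Lemma 5.1:* Let $\kappa=2^{k+2}$ with $k\ge1$, and suppose that $b:=\lfloor\log_4P\rfloor-3\ge\kappa$. Then some $(\kappa,P)$-protocol has rate at least $\ln(\kappa^2P)-21\ln2$.

*Proof:* Choose a prime $p$ with $2^{b+1}<p<2^{b+2}$, and let $\varrho$ be as in Lemma 2.2. Then $\varrho>2/3$. Every symbol used below has modulus at most $2p\le\sqrt P$.

*Teams.* A team consists of $4k$ clusters. There is one cluster for each offset $c\in\{0,1\}$, each axis (real or imaginary), and each level $l\in\{0,\dots,k-1\}$. A cluster of level $l$ has $2^{l+1}$ transmitters, one of which is its leader. So a team has $2\kappa-8$ transmitters. Each holds $N$ independent uniform $b$-bit words.

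Time is divided into stages of $(2b+1)N$ slots. In each stage, one team uses the strong layer while the next team uses the weak layer.

*Weak layer.* For large $N$, a stage has room for $D=\lfloor4b\varrho\rfloor$ consecutive transfers. Note that $D\ge2b\ge2\kappa$ and $D\ge4b-13$.

For each non-leader of the next team, one transfer conveys its $N$ words minus those of its leader. As $p>2^{b+1}$, this determines the integer differences. Each remaining transfer conveys $N$ fresh $b$-bit words from an extra transmitter.

*Strong layer.* The stage consists of $N$ rounds of $2b+1$ slots, one round for each word. In a round, each member of the current team sends the bits of its word, least significant first. A bit is sent as $\pm2p$ on the axis of the cluster. These signals do not disturb the transfers.

Suppose that the receiver knows the lowest $i-1$ bits of every word in a cluster. From the differences it can then tell whether each member's $i$th bit equals that of the leader. So it can name $2^l$ members with a common $i$th bit. It schedules them in slot $2i-1+c$ of the round, and the other $2^l$ members in slot $2i+c$. Once it has decoded the common bit, it knows the $i$th bit of every member.

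In any slot, the clusters of one offset are sending their first halves. Those of the other offset are sending their second halves, which the receiver knows from the preceding slot and subtracts. What remains on each axis is

$$2p\sum_{l=0}^{k-1}2^l\sigma_l+w+z.$$

Here $\sigma_l=\pm1$ are the unknown common bits, $w$ is the weak-layer signal, with $|w|<p$, and $z$ is noise. Different sign vectors give values at least $4p$ apart. Hence all the $\sigma_l$ are decoded correctly if $|z|<p$, and the induction continues.

The receiver always acts on its estimates, so the schedule is valid even after an error. At most $\kappa-4$ strong and two weak transmitters share a slot. Each transmitter's vector consists of its transfer codewords followed by its strong-layer symbols, if any, and does not depend on the outputs.

*Rate.* Each team, with its extra transmitters, holds $(D+4k)b$ independent uniform bits for each word index. These bits are all recovered except with probability at most $(4b+2)e^{-p^2}+o(1)$, as $N\to\infty$. By Fano's inequality their equivocation is at most two bits for large $N$.

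One initial stage carries only the weak layer, and its cost vanishes as the number of stages grows. The rate in bits thus approaches at least

$$\frac{(4b+4k-13)b-2}{2b+1}>2b+2k-9.$$

Finally, $2b>\log_2P-8$ and $2k=2\log_2\kappa-4$. ∎

*Theorem 5.1:* For all $K\ge2$ and $P>0$, we have $\lambda^*\ge\Phi-18$.

*Proof:* If $\phi\le64$, then $\lambda^*\ge C_0\ge\Phi-\ln64$.

Otherwise, let $\kappa$ be the power of two in $(\phi/8,\phi/4]$. Put $g=\lfloor K/\kappa\rfloor$ and $P'=gP$. Since $KP\ge e^{\phi-1}-1$ and $\phi>64$,

$$P'\ge\frac{KP}{2\kappa}\ge2^\phi.$$

So $\lfloor\log_4P'\rfloor-3\ge\phi/2-4\ge\kappa$, and Lemma 5.1 applies to $(\kappa,P')$.

Interleave $g$ independent copies of that protocol. In copy $i$, replace each symbol by $g$ symbols, the $i$th equal to the original and the rest zero. A named transmitter is now scheduled for $g$ consecutive slots. At most $g\kappa\le K$ transmitters are scheduled at once, each has average power at most $P$, and only one copy sends nonzero symbols in any slot.

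This is a $(K,P)$-protocol with the same rate. Since $\kappa^2P'\ge KP\phi/16$, that rate is at least

$$\ln(KP\phi)-25\ln2\ge\Phi-18.$$

Apply Theorem 3.1. ∎

Theorems 4.1 and 5.1 prove (2). Because of the additive constant, they show no gain at moderate power. For that we need a way of comparing symbols that loses arbitrarily little information.

*Theorem 5.2:* For all $K\ge2$ and $P>0$, we have $\lambda^*>C_0$.

*Proof:* Let $K-2$ transmitters send i.i.d. $\mathcal{CN}(0,P)$ symbols in every slot. For the others, they raise the noise variance to $1+(K-2)P$. By the chain rule, they add $\ln(1+(K-2)P)$ to the rate. After rescaling, it therefore suffices to find a $(2,P)$-protocol with rate above $C=\ln(1+2P)$.

*Step 1: comparing two signs.* Let $X_1,X_2$ be independent $\mathcal{CN}(0,P)$ inputs with output $Y$. Let $A_j$ be the sign of $\operatorname{Re}X_j$. Given $Y$, the real parts are jointly Gaussian with correlation $-P/(1+P)$. Gaussian orthant probabilities are strictly increasing in the correlation, so $I(A_1;A_2|Y)>0$. Choose $r$ with

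$$\tfrac12H(A_1,A_2|Y)<r<H(A_1|Y).$$

Consider blocks of $\nu$ slots, with $\nu\to\infty$. By privacy amplification [18], there is a map $g$ into $\lceil e^{\nu r}\rceil$ values such that $g(A_1^\nu)$ is asymptotically uniform and independent of $Y^\nu$, in total variation. By symmetry the same holds for $g(A_2^\nu)$. By conditional typicality, the pair $(g(A_1^\nu),g(A_2^\nu))$ lies with probability tending to one in a set $\mathcal T(Y^\nu)$ of size $o(e^{2\nu r})$.

Use two such blocks. Transmitter $j$ draws a fair sign $\beta_j$, which selects one of them. Its *report* is $g$ applied to its signs in the selected block. Let the *view* $V$ consist of the outputs and the two reports.

If $\beta_1=\beta_2$, the pair of reports lies in one of the two sets $\mathcal T$ with probability tending to one. If $\beta_1\ne\beta_2$, then for either order the pair is asymptotically uniform and independent of the outputs. It then avoids both sets with probability tending to one, and the two orders are asymptotically indistinguishable. Consequently,

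$$\mathbb E\big|\mathbb E[\beta_1\beta_2|V]\big|\to1,\qquad\mathbb E\big|\mathbb E[\beta_j|V]\big|\le\tfrac12+o(1).$$

Repeat the experiment independently a fixed large number of times, and let $B_j$ be the product of transmitter $j$'s signs $\beta_j$. The conditional expectations multiply. So, for any $\delta>0$, we obtain a finite experiment with outputs $Y_0$, reports $F_1,F_2$ and view $V=(Y_0,F_1,F_2)$ such that

$$\mathbb E\big|\mathbb E[B_1B_2|V]\big|\ge1-\delta,\qquad\mathbb E\big|\mathbb E[B_j|V]\big|\le\delta. \tag{6}$$

Its inputs are i.i.d. Gaussian, so its slots carry exactly $C$ nats each.

*Step 2: choosing partners.* Run the experiment for transmitters $\{1,2\}$ and separately for $\{3,4\}$. Let $V$ now denote both views. Use two more slots. If $\mathbb E[B_1B_2|V]$ and $\mathbb E[B_3B_4|V]$ are both positive, schedule $\{1,2\}$ and then $\{3,4\}$. Otherwise schedule $\{1,3\}$ and then $\{2,4\}$.

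Let $S\in\mathbb R^2$ list the sums of the scheduled signs in the two slots. As $\delta\to0$, (6) shows that the first case has probability tending to $1/4$, that $\mathbb E\|S\|^2\to5$, and that $\mathbb E\|\mathbb E[S|V]\|^2\to0$. Fix $\delta$ so that $v:=\mathbb E\operatorname{tr}\operatorname{Cov}(S|V)>4$.

Transmitter $j$ sends $\sqrt aB_j$ plus a fresh $\mathcal{CN}(0,P-a)$ variable. Let $Y''$ be the two outputs. The first-order expansion of mutual information for bounded inputs gives, as $a\to0$,

$$I(U;Y''|V)=2\ln(1+2P-2a)+I(S;Y''|V)=2C+\frac{(v-4)a}{1+2P}+o(a).$$

Fix $a$ so that this equals $2C+\gamma$ with $\gamma>0$.

*Step 3: delivering the reports.* Take $N$ independent copies of the whole construction. Let $H=H(F_1,F_2|Y_0)$ for one pair. By symmetry, $(H/2,H/2)$ lies in the Slepian–Wolf region. Also, $(C/2,C/2)$ lies in the multi-access capacity region. So each pair can deliver all its reports in $N(H+\gamma/4)/C$ slots with vanishing error probability [16]. This is done before the slots of Step 2, which are then scheduled from the estimated views $\hat V$.

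By data processing,

$$I(U;Y)\ge I(U;\hat V)+I(U;Y''|\hat V).$$

By Fano's inequality, the first term is at least $C$ for every slot of Step 1, plus $2NH-o(N)$. The second term equals $2N\ln(1+2P-2a)+I(B;Y''|\hat V)$, where $B$ lists all the signs $B_j$. By Lemma 2.3, using the true views changes it by $o(N)$. So it is $N(2C+\gamma)-o(N)$.

Thus $I(U;Y)$ exceeds $C$ times the number of slots by at least $N\gamma/2-o(N)$. Apply Theorem 3.1. ∎

Theorems 4.1 and 5.2 prove (1).

## VI. COOPERATIVE CAPACITY INTERPRETATION

The quantity $\ln(1+K^2P)$ is the capacity of a single transmitter with $K$ antennas, each of power $P$, that knows the message and all the phases. In this section we show that $\lambda^*$ approaches it at high signal-to-noise ratio.

In Lemma 5.1, half of the strong symbols are already known when they are sent. To avoid this loss, the receiver must learn a grouping of the transmitters by equal symbols, and almost nothing else about those symbols. The next lemma lets it do so through transfers.

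The lemma concerns additive randomized encodings, introduced in [14] and shown in [15] to exist for all functions. We need a version that uses only pairwise sums and whose length does not depend on the field, so we give a proof. It combines a shared-key protocol of the kind introduced in [13] with a variant of the capped-sum idea of [14].

*Lemma 6.1:* Let $f:\mathcal X^n\to\mathcal O$ be a map between finite sets, with $n\ge2$, and let $\delta>0$. There are integers $L,p_0$ such that the following holds for every prime $p\ge p_0$.

Using independent randomness, party $1$ can compute $u_2,\dots,u_n\in\mathbb F_p^L$ from $x_1$, and each party $j\ge2$ can compute $v_j\in\mathbb F_p^L$ from $x_j$. For every $x$, the law of

$$\Sigma=(\Sigma_2,\dots,\Sigma_n),\qquad\Sigma_j=u_j+v_j,$$

is within $\delta$ in total variation of a law $\mu_{f(x)}$. The laws $\mu_o$, for $o$ in the range of $f$, have disjoint supports.

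*Proof:* Identify $\mathcal X$ and $\mathcal O$ with cyclic groups.

*With a shared key.* A key $\omega$ consists of a shift $s\in\mathcal X^n$ and pads $k_j(z)\in\mathcal O$ for $1\le j\le n$ and $z\in\mathcal X^n$. Let $\Omega$ be the set of keys. The message $m_j(x_j,\omega)$ lists $x_j+s_j$ and all pads $k_j(z)$ with $z_j=x_j+s_j$. The message $m_1$ also contains the table

$$z\mapsto f(z-s)+\sum_jk_j(z).$$

Suppose that all parties use the same uniform key. Then $x+s$ is uniform. At $z=x+s$ all pads are shown, and the table entry reveals $f(x)$. At every other $z$ some pad is withheld, so the entry is uniform and independent of everything else shown. Thus $m=(m_1,\dots,m_n)$ determines $f(x)$, and its law depends only on $f(x)$.

*Without a shared key.* For large $p$, regard keys and messages as elements of $\mathbb F_p$. In one *trial*, each party draws its own uniform key $\omega_j$ and computes $m_j=m_j(x_j,\omega_j)$.

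Party $1$ forms $r=(m_1,r_2,\dots,r_n)\in\mathbb F_p^n$, with $r_2,\dots,r_n$ independent and uniform. It draws shares $\tau_{j,\omega}\in\mathbb F_p^n$, for $2\le j\le n$ and $\omega\in\Omega$, uniformly subject to having sum $r$.

A *mask* is a fresh vector $(a,b,ab)$, with $a\in\mathbb F_p$ and $b\in\mathbb F_p^n$ independent and uniform. The sum for the pair $(1,j)$ has the following components:

- $\omega_1-\omega_j$;
- $r_j+m_j$;
- a cell in $\mathbb F_p^{2n+1}$ for each $\omega\in\Omega$. Party $1$ contributes $(0,0,\tau_{j,\omega})$, plus a mask if $\omega=\omega_1$. Party $j$ contributes a mask if $\omega\ne\omega_j$, and zero otherwise.

The trial *succeeds* if all keys agree. This has probability $|\Omega|^{1-n}$ and is visible from the first components.

On success, every cell contains exactly one mask and has the form $(a,b,ab+\tau)$. The sums determine all the shares, hence $r$, and hence $m$. Given $m$, their law does not depend on the key or on $x$. So the sums determine $f(x)$, and their law depends only on $f(x)$.

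On failure, take $j$ with $\omega_j\ne\omega_1$. The cell $(j,\omega_1)$ contains two masks. Writing $A=a+a'$ and $B=b+b'$, it equals

$$\big(A,\ B,\ (a-a')b+a'B+\tau\big).$$

Unless $a=a'$, which has probability $1/p$, the last block is uniform and independent of everything else in the sums. The remaining shares are uniform and independent of $r$. The components $r_j+m_j$ are then uniform as well. So the law of the sums is within $1/p$ of a law that does not depend on $x$.

Concatenate $w$ independent trials, where $(1-|\Omega|^{1-n})^w\le\delta/2$, and require $p_0\ge2w/\delta$. Define $\mu_o$ by using the $x$-independent law in failed trials and conditioning on at least one success. The length $L=w(2+(2n+1)|\Omega|)$ does not depend on $p$. ∎

*Theorem 6.1 (Cooperative Capacity Interpretation):* For every $K\ge2$,

$$\lim_{P\to\infty}\left[\lambda^*-\ln(1+K^2P)\right]=0.$$

*Proof:* The upper bound is in Theorem 4.1. For the lower bound, fix $\epsilon\in(0,1/2)$ and put

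$$\nu=\epsilon(1+\epsilon)K,\qquad\Gamma=\ln\frac{K^2(1-\epsilon)}{\nu}.$$

Finite constellations approach the Gaussian capacity. So there is a variable $G$ on a finite set $\mathcal G\subset\mathbb C$ with $\mathbb E|G|^2\le1-\epsilon$ and

$$I(G;KG+Z')>\Gamma,\qquad Z'\sim\mathcal{CN}(0,\nu).$$

*Step 1: the grouping.* Let $n=Km$, and let transmitter $j$ draw an independent copy $G_j$ of $G$. Order $\mathcal G$ arbitrarily. Define a list $f$ of the transmitters as follows. Sort them by $G_j$, breaking ties by a uniform permutation. Cut the result into $m$ blocks of $K$, and permute the blocks uniformly. Transmitter $1$ holds both permutations, so $f$ is a deterministic function of finite private inputs.

Let $S_t$ be the sum of the $G_j$ in the $t$th block of $f$. The sorting permutation is uniform and independent of the sorted values. Hence $f$ is independent of the sorted values and the block permutation jointly, and therefore of $S^m=(S_1,\dots,S_m)$.

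The sequence $S^m$ is exchangeable and takes values in a fixed finite set. Fewer than $|\mathcal G|$ blocks contain unequal values. So, as $m\to\infty$, its empirical law converges in probability to the law of $KG$, and the law of $S_1$ converges to the same limit. Given its empirical law, $S^m$ is uniform on a type class. Thus $H(S^m)\ge mH(G)-o(m)$. With i.i.d. noises $Z'_t$,

$$I(S^m;S^m+Z'^m)\ge H(S^m)-mH(S_1|S_1+Z'_1)\ge mI(G;KG+Z')-o(m).$$

Fix $m$ so that the left side is at least $m\Gamma+4$. Apply Lemma 6.1 to $f$ with $\delta=1/(n\ln|\mathcal G|)$, obtaining $L$ and $p_0$.

*Step 2: the aligned slots.* Suppose for now that the receiver knows $\Sigma$. It takes the list $o$ for which $\Sigma$ is in the support of $\mu_o$, or a default list if there is none. It schedules the $m$ blocks of this list in $m$ slots. Transmitter $j$ sends

$$\sqrt P\left(G_j+\sqrt\epsilon\,N_j\right),$$

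where the $N_j$ are fresh $\mathcal{CN}(0,1)$ variables. Let $Y''$ be the outputs. Then

$$I(U;Y''|\Sigma)=I(G^n;Y''|\Sigma)+m\ln(1+\epsilon KP). \tag{7}$$

Suppose first that $\Sigma$ has exactly the law $\mu_f$. Then it determines $f$ and reveals nothing further about $G^n$. Also, $Y''/\sqrt P$ is $S^m$ plus white Gaussian noise of variance $\epsilon K+1/P$, which is at most $\nu$ for large $P$. By Step 1, the first term on the right of (7) is then at least $m\Gamma+4$.

Lemma 2.3, applied to $H(G^n|\Sigma)$ and $H(G^n|\Sigma,Y'')$, shows that passing to the true law costs at most $2(1+\ln2)<4$. Hence, for every prime at least $p_0$,

$$I(U;Y''|\Sigma)\ge m\left(\ln(K^2P)-\ln\frac{1+\epsilon}{1-\epsilon}\right). \tag{8}$$

*Step 3: delivering the sums.* A transfer loses a bounded number of nats per slot. We therefore pack the sums of many groupings into each slot. Choose $k$ so that

$$(9+2\ln K)\frac{nL}{km}\le\epsilon, \tag{9}$$

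and fix distinct primes $p_1,\dots,p_{k-1}\ge p_0$. For large $P$, Bertrand's postulate gives a prime $p\in(\sqrt P/2,\sqrt P]$. It also gives a prime $p_k\ge p_0$, larger than $p_1,\dots,p_{k-1}$, with

$$q:=p_1\cdots p_k\in(p/4,\,p/2].$$

A transfer over $\mathbb F_p$ meets the power constraint. It reveals integer sums of numbers in $[0,q)$, and hence sums in $\mathbb Z_q\cong\prod_i\mathbb F_{p_i}$.

For each $i\le k$, the $n$ transmitters run $N$ independent copies of Steps 1 and 2 with the prime $p_i$. Let $H_{ij}=H(\Sigma_j|\Sigma_2,\dots,\Sigma_{j-1})$ for one such copy. Linear Slepian–Wolf coding [11], [17] gives a linear map from $\mathbb F_{p_i}^{NL}$ to $\mathbb F_{p_i}^{r}$, with

$$r\le NL,\qquad r\ln p_i=NH_{ij}+o(N).$$

Its value on the $N$ copies of $\Sigma_j$, together with the earlier sums, determines those copies with vanishing error probability.

Transmitters $1$ and $j$ apply this map to their own summands. Transmitter $j$ appends $NL-r$ fresh uniform symbols, and transmitter $1$ appends zeros. Each combines its $k$ vectors into one vector in $\mathbb Z_q^{NL}$, and one transfer conveys the sum. All the transfers precede the aligned slots.

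Let $V$ consist of all the sums $\Sigma$ and all the fresh symbols. Then

$$H(V)=(n-1)NL\ln q-o(N).$$

The receiver obtains an estimate $\hat V$, with vanishing error probability, in $(n-1)\lceil NL/(2\varrho)\rceil\le nNL$ slots. As $N\to\infty$, the entropy delivered per slot tends to

$$2\varrho\ln q\ge2\ln q-4\ge\ln P-9. \tag{10}$$

*Step 4: the rate.* Let $Y''$ now denote the outputs of all $kNm$ aligned slots, scheduled from $\hat V$. By data processing,

$$I(U;Y)\ge I(U;\hat V)+I(U;Y''|\hat V).$$

The first term is at least $H(V)-o(N)$ by Fano's inequality. The second splits as in (7). By Lemma 2.3, replacing $\hat V$ by $V$ changes it by $o(N)$. After this replacement the copies are independent, and (8) applies to each.

By (10), the transfer slots fall short of $\ln(K^2P)$ by at most $9+2\ln K$ nats each. By (9), this costs at most $\epsilon$ per slot overall. Letting $N\to\infty$ and using Theorem 3.1, we obtain, for all large $P$,

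$$\lambda^*\ge\ln(K^2P)-\ln\frac{1+\epsilon}{1-\epsilon}-\epsilon.$$

Since $\epsilon$ is arbitrary, the theorem follows. ∎
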